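\documentclass{article}

\usepackage{amsmath, amsthm, amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pub}{\mathrm{pub}}
\newcommand{\hid}{\mathrm{hid}}

\title{The Price of a Perfect Season\\ in a Resource Allocation Tournament}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much it matters, in a round-robin resource allocation tournament with $n\ge4$ players, whether players know which opponent each allocation will face. Let one player have budget $B\ge1$ and all others budget $1$. Under the total points payoff, this player wins all its matches in every equilibrium once $B$ exceeds $1+\frac1{n-2}$ if the schedule is public, and once $B$ exceeds $2+\frac1{n-2}$ if it is hidden. Below these thresholds, no equilibrium guarantees it a perfect season. Under the winner-takes-all payoff, an equilibrium in which it is surely the sole winner exists exactly when $B\ge1+\frac1{n-2}$ and $B\ge2$, respectively. We also solve both total points games for all budgets whose largest-to-smallest ratio is below $\frac32-\frac1{n-1}$, and show that in each game all equilibria give the same expected points. In this range, a hidden schedule makes expected points proportional to budgets, up to one point. As budgets approach equality, publishing the schedule multiplies the gap between the $i$-th and $(i+1)$-th richest players by $\frac{n-1}{2i-1}$.
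\end{abstract}

\section{Introduction}

We study a league in which teams with unequal resources divide them among their matches. Our question is how large an advantage a team needs in order to win every match, and how the answer depends on whether teams know whom they are about to play.

The setting is the tournament of Nathaniel and Hassin (2026). Every player meets every other player once, and the larger allocation wins the match. Budgets are equal, and allocations are fixed before the opponents are identified. For the total points payoff, they show that strategies with uniform marginals are equilibria. For the winner-takes-all payoff, they solve the three-player game and approximate equilibria for four and five players. They list unequal budgets among the possible extensions.

With equal budgets, hiding the opponents has no effect on expected points. With unequal budgets the effect turns out to be very large. Consider $20$ teams, one of which has $5.6\%$ more resources than each of the others. If the schedule is hidden, this team expects about $10$ of the $19$ available points. If the schedule is public, it wins all $19$ matches, in every equilibrium. To do the same under a hidden schedule, it needs more than twice the budget of a rival.

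The mechanism is familiar from sports, where a team may rest its best players against a strong opponent. Once points against the favorite are no cheaper than points elsewhere, a rival can give up that match and spend the savings on the other rivals. When all rivals do so, they gain nothing from one another, and the favorite is unopposed. Under a hidden schedule, a rival cannot choose which match to give up.

The closest round-robin model before Nathaniel and Hassin (2026) is the sequential three-player tournament of Dagaev and Zubanov (2022). In the multiplayer Colonel Blotto game of Boix-Adser\`a et al.\ (2021), all players meet on every battlefield, so there is no schedule to reveal.

Bilateral battles among many players are the subject of the literature on conflict networks (Franke and \"Ozt\"urk, 2015; Xu et al., 2022). Cortes-Corrales and Gorny (2024) study the effect of strengthening one of otherwise symmetric players. Sun et al.\ (2023) compare efforts tailored to each battle with uniform efforts, and find that payoffs coincide in semi-symmetric networks with Tullock battles. These models use smooth success functions, whereas our matches are decided by the larger allocation.

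Several of our tools are borrowed. Attaching a multiplier to each budget turns a match into the two-player all-pay auction of Hillman and Riley (1989) and Baye et al.\ (1996). Roberson (2006) and Kovenock and Roberson (2021) use this reduction for two-player Blotto games. We meet the budgets exactly by a theorem of Wang and Wang (2016), as Perchet et al.\ (2022) do for two players. Under a hidden schedule, the multipliers lead to a contest with equally spaced prizes, and our step densities have the form found by Bulow and Levin (2006) for impersonal wage offers. In their model the firms' productivities are given. Here the multipliers must be recovered from the budgets, which we do in closed form. Finally, the total points game is a constant-sum polymatrix game. Such games need not have unique equilibrium payoffs (Cai et al., 2016), so uniqueness requires a separate proof.

As far as we know, neither version of the tournament has been solved with unequal budgets, and the two have not been compared.

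Section 2 sets up the two games. Sections 3 and 4 solve them under the total points payoff, and Section 5 compares the solutions. Section 6 treats the winner-takes-all payoff, and Section 7 concludes. The two uniqueness proofs are in the appendix.

\section{Model}

There are $n\ge4$ players, and each plays $m=n-1$ matches, one against every other player. The budgets $B_1\ge\dots\ge B_n>0$ are commonly known. Player $i$ divides exactly $B_i$ among its matches, and all players choose simultaneously and independently. The larger allocation in a match earns $1$ point, and equal allocations earn $\frac12$ each.

We distinguish two games:
\begin{itemize}
\item \textbf{Hidden schedule}: Each player chooses $m$ allocations, which are assigned to its opponents in a uniformly random order, independently across players. This is the rule of Nathaniel and Hassin (2026).
\item \textbf{Public schedule}: Player $i$ chooses an allocation for each named opponent.
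\end{itemize}

Under the \emph{total points} payoff, Player $i$ maximizes its expected points, denoted $u_i$. Under the \emph{winner-takes-all} payoff, the players with the most points share one prize equally. An equilibrium is a Nash equilibrium in mixed strategies, with no symmetry assumed.

We say that the budgets are \emph{close} if
\[
\frac{B_1}{B_n}<\frac32-\frac1m .
\]
We say that there is \emph{one favorite} if $B_1=B\ge1$ and $B_2=\dots=B_n=1$. The other players are then called \emph{rivals}, and $B$ may be arbitrarily large.

Expected points depend only on the marginal distributions of the allocations. The first lemma tells us when given marginals can be combined into a strategy.

\begin{lemma}\label{lem:mix}
For $k=1,\dots,m$, let $F_k$ be a distribution on $[a_k,b_k]$, where $a_k<b_k$, with mean $\mu_k$. Suppose that $F_k$ consists of a nonincreasing density and possibly an atom at $a_k$. If
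\begin{equation}\label{eq:mix}
\max_k\,(b_k-a_k)\le\sum_k(\mu_k-a_k),
\end{equation}
then there are random variables $X_k\sim F_k$ whose sum is constant.
\end{lemma}

\begin{proof}
Wang and Wang (2016) prove that, for nonincreasing densities with supports $[a_k,b_k]$, such variables exist if and only if
\[
\max_k\,(b_k-a_k)\le\min\Big\{\sum_k(\mu_k-a_k),\ \sum_k(b_k-\mu_k)\Big\}.
\]
For nonincreasing densities, the first sum is at most the second. This settles the case without atoms. In general, replace each atom by a uniform distribution on $[a_k,a_k+\epsilon]$. The means do not decrease, so \eqref{eq:mix} still holds. A weak subsequential limit of the resulting joint distributions, as $\epsilon\to0$, has the required properties.
\end{proof}

If the constant sum is below the budget, we divide the surplus equally among the matches. This never lowers the player's points. The second lemma is a standard property of pairwise constant-sum games (see Cai et al., 2016).

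\begin{lemma}\label{lem:exchange}
Let $\sigma$ and $\tau$ be equilibria of the same total points game. Then $\sigma_i$ is a best response to $\tau_{-i}$, and $\tau_i$ is a best response to $\sigma_{-i}$, for every $i$.
\end{lemma}

\begin{proof}
A match between $\sigma_i$ and $\tau_j$ awards one point. Summing over ordered pairs gives
\[
\sum_i u_i(\sigma_i,\tau_{-i})+\sum_i u_i(\tau_i,\sigma_{-i})=nm=\sum_i u_i(\tau)+\sum_i u_i(\sigma).
\]
Each term on the left is at most the corresponding term on the right, so all of them are equal.
\end{proof}

\section{Total points payoff: public schedule}

In this section, players know their opponents. We describe an equilibrium by one number $\lambda_i$ per player, the value in points of an additional unit of resources.

For nonnegative $\lambda_1,\dots,\lambda_n$, at most one of which is zero, let
\[
w_{ij}=\frac1{\max(\lambda_i,\lambda_j)},\qquad q_{ij}=\lambda_jw_{ij},\qquad e_i=\frac12\sum_{j\ne i}\lambda_jw_{ij}^2 .
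\]
Player $i$ will contest its match against $j$ with probability $q_{ij}$, and then draw its allocation from $\mathrm U[0,w_{ij}]$. Otherwise it will allocate $0$. Thus $e_i$ is its expected expenditure, and $\max(q_{ij},q_{ji})=1$.

\begin{definition}
A vector with $0\le\lambda_1\le\dots\le\lambda_n$ and $\lambda_2>0$ is a \emph{multiplier vector} if $e_i=B_i$ for $i\ge2$, and $e_1\le B_1$ with equality when $\lambda_1>0$.
\end{definition}

For such a vector,
\begin{equation}\label{eq:e}
2e_i=\sum_{j<i}\frac{\lambda_j}{\lambda_i^2}+\sum_{j>i}\frac1{\lambda_j}.
\end{equation}

\begin{lemma}\label{lem:mult}
A multiplier vector exists for any budgets. If the budgets are close, every multiplier vector satisfies $\lambda_iB_i>1$ for all $i\ge2$.
\end{lemma}

\begin{proof}
Comparing terms in the definition of $e_i$ shows that
\begin{equation}\label{eq:mono}
e_i\le\frac m{2\lambda_i}\ \text{ if }\lambda_i>0,\qquad\text{and}\qquad e_i>e_k\ \text{ if }\lambda_i<\lambda_k .
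\end{equation}
Take $M>m/(2B_n)$ and $0<\epsilon<1/(2B_1)$. By Brouwer's theorem, the map that projects $(\lambda_i+e_i-B_i)_i$ onto the box $[0,M]\times[\epsilon,M]^{n-1}$ has a fixed point $\lambda$ in that box. There, $e_i>B_i$ would force $\lambda_i=M$, which \eqref{eq:mono} excludes. Hence $e_i\le B_i$, with equality unless $\lambda_i$ is at its lower bound.

If $k<i$ and $\lambda_k>\lambda_i$, then $\lambda_k>\epsilon$, so $B_k=e_k<e_i\le B_i$, a contradiction. Thus $\lambda$ is nondecreasing. Also $B_1\ge e_1\ge1/(2\lambda_2)$ gives $\lambda_2>\epsilon$. So $\lambda$ is a multiplier vector.

For any multiplier vector, \eqref{eq:mono} and \eqref{eq:e} give
\begin{equation}\label{eq:bounds}
\frac1{\lambda_j}\ge\frac1{\lambda_n}\ge\frac{2B_n}m\quad(j\ge2),\qquad \sum_{j\ge2}\frac1{\lambda_j}\le2B_1 .
\end{equation}
For close budgets and $i\ge2$, it follows that $1/\lambda_i\le2B_1-2B_n(m-1)/m<B_n\le B_i$.
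\end{proof}

\begin{theorem}\label{thm:pub}
Let $\lambda$ be a multiplier vector with $\lambda_iB_i\ge1$ for all $i\ge2$.
\begin{enumerate}
\item The public game has an equilibrium in which Player $i$ expects
\begin{equation}\label{eq:Ppub}
P_i^{\pub}=\sum_{j<i}\frac{\lambda_j}{2\lambda_i}+\sum_{j>i}\Big(1-\frac{\lambda_i}{2\lambda_j}\Big)
\end{equation}
points.
\item If $\lambda_iB_i>1$ for all $i\ge2$, as is the case for close budgets, then every equilibrium gives these expected points.
\end{enumerate}
\end{theorem}

\begin{proof}
For the marginals described above, condition \eqref{eq:mix} reads $\max_jw_{ij}\le e_i$. For $i\ge2$, this is $1/\lambda_i\le B_i$. For $i=1$, it follows from $1/\lambda_2\le e_2\le e_1$. Lemma~\ref{lem:mix} therefore provides strategies $\sigma_i$ with these marginals. If $e_1<B_1$, Player 1 adds its surplus to its allocations. In that case $\lambda_1=0$, and everybody allocates $0$ against Player 1.

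An allocation $x$ by Player $i$ against $\sigma_j$ earns at most
\begin{equation}\label{eq:line}
1-q_{ji}+\lambda_ix .
\end{equation}
Under $\sigma_i$, equality holds almost surely. In particular, Player $i$ allocates $0$ with positive probability only when $q_{ji}=1$, and then both sides vanish. The sum of \eqref{eq:line} over $j$ is the same for all allocations of $B_i$, so $\sigma_i$ is a best response.

For $j<i$, Player $i$ contests the match with probability $\lambda_j/\lambda_i$, and then wins with probability $\frac12$. This gives \eqref{eq:Ppub}. Part 2 is proved in Appendix~\ref{app:pub}.
\end{proof}

\section{Total points payoff: hidden schedule}

In this section, players cannot tell their matches apart, so each uses the same marginal distribution against everybody. Let $Z_i$ be $m$ times the allocation of Player $i$ to a given match. Then $\mathbb EZ_i=B_i$.

In the equilibrium below, $Z_i$ lies in $[t-s_i,t]$, where
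\[
t=\frac2m\sum_{k=1}^mB_k,\qquad s_i=t-\frac2m\sum_{k=i}^m(B_i-B_k)\quad(1\le i\le m),\qquad s_n=t .
\]
These definitions give $s_m=t$ and
\begin{equation}\label{eq:s}
s_1=2(t-B_1),\qquad s_{i+1}-s_i=\frac{2(m-i)}m\,(B_i-B_{i+1})\ge0\quad(1\le i\le m).
\end{equation}
When $s_1>0$, we also define
\[
\delta_i=\frac{2(B_i-B_{i+1})}{s_is_{i+1}}\qquad(1\le i\le m).
\]

\begin{theorem}\label{thm:hid}
Suppose that $s_1>0$ and
\begin{equation}\label{eq:H}
s_1\sum_{k=1}^m\delta_k\le1,\qquad t+(m-1)(t-s_i)\le mB_i\quad\text{for all }i.
\end{equation}
\begin{enumerate}
\item The hidden game has an equilibrium in which Player $i$ expects
\begin{equation}\label{eq:Phid}
P_i^{\hid}=\frac{mB_i}t+(t-B_i)\sum_{k=i}^m\delta_k
\end{equation}
points. The second term lies in $[0,1]$.
\item If the inequalities in \eqref{eq:H} are strict, then every equilibrium gives these expected points.
\item Close budgets satisfy $s_1>0$ and satisfy \eqref{eq:H} strictly.
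\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le i\le n$ and $1\le k\le m$, set
\[
\beta_i=\frac mt-\sum_{l=i}^m\delta_l,\qquad h_k=\frac m{(n-k)s_k},\qquad L_k=\beta_k+h_k,\qquad f_{ik}=L_k-\beta_i .
\]
For $k<m$, \eqref{eq:s} gives $\delta_k=\frac m{m-k}\big(\frac1{s_k}-\frac1{s_{k+1}}\big)$, and hence
\begin{equation}\label{eq:L}
h_{k+1}(s_{k+1}-s_k)=\delta_ks_k,\qquad L_{k+1}-L_k=\frac{h_k}{m-k}>0 .
\end{equation}
Since $h_m=\beta_n$, we have $L_m=\beta_m+\beta_n$. Downward induction using \eqref{eq:L} then yields $(n-k)L_k=\sum_{j\ge k}\beta_j$. Equivalently,
\begin{equation}\label{eq:sumf}
\sum_{j\ge k}f_{jk}=L_k .
\end{equation}

Let $s_0=0$ and $J_k=(s_{k-1},s_k)$. Give $Y_i=t-Z_i$ the density $f_{ik}$ on $J_k$, for $k\le\min(i,m)$. Give $Y_n$, in addition, an atom of size $\delta_mt$ at $t$. The densities are nonnegative, because $f_{ik}\ge f_{n1}=1/s_1-\sum_l\delta_l\ge0$.

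Let $G_i(s)$ be the mass of $Y_i$ below $s$. Then $G_1(s_1)=h_1s_1=1$, and
\begin{equation}\label{eq:G}
G_{i+1}(s)=G_i(s)-\delta_is\qquad(0\le s\le s_i).
\end{equation}
The missing mass $\delta_is_i$ of $Y_{i+1}$ is supplied on $J_{i+1}$, by \eqref{eq:L}, or by the atom when $i=m$. By induction, each $Y_i$ has total mass $1$.

The means are also correct. First, $\mathbb EZ_1=t-s_1/2=B_1$. Next, the region between $G_i$ and $G_{i+1}$ is a triangle with base $s_{i+1}$ and height $\delta_is_i$. Therefore
\[
\mathbb EZ_i-\mathbb EZ_{i+1}=\tfrac12\delta_is_is_{i+1}=B_i-B_{i+1}.
\]
By \eqref{eq:L}, the density of $Z_i$ is nonincreasing on $[t-s_i,t]$. The second condition in \eqref{eq:H} is \eqref{eq:mix} for $m$ copies of this distribution. So there is a strategy $\sigma_i$ with this marginal.

Against $\sigma_{-i}$, a strategy with marginal $Z$ earns $\mathbb EH_i(Z)$, where
\[
H_i(z)=\sum_{j\ne i}\Big(\Pr(Z_j<z)+\tfrac12\Pr(Z_j=z)\Big).
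\]
For $0<z\le t$, we have $H_i(z)=m-\sum_{j\ne i}G_j(t-z)$. By \eqref{eq:sumf}, the slope of $\sum_{j\ne i}G_j$ on $J_k$ is $\beta_i$ if $k\le i$, and is $L_k>\beta_i$ if $k>i$. Also $\beta_i\ge\beta_1=\sum_{j\ge2}f_{j1}\ge0$. Consequently,
\begin{equation}\label{eq:Hline}
H_i(z)\le m-\beta_i(t-z)\qquad\text{for all }z\ge0 .
\end{equation}
Equality holds for $z\in(t-s_i,t]$. For $i=n$ it also holds at $z=0$, since no other player has an atom. Every strategy of Player $i$ has $\mathbb EZ=B_i$. Hence $\sigma_i$ is a best response, and it earns $m-\beta_i(t-B_i)$, which is \eqref{eq:Phid}.

Finally, $0\le t-B_i=\mathbb EY_i\le s_i$, and \eqref{eq:G} gives $s_i\sum_{k\ge i}\delta_k=G_i(s_i)-G_n(s_i)\le1$. This completes part 1. Part 2 is proved in Appendix~\ref{app:hid}.

For part 3, use $t\ge2B_n$ and $B_1<\frac32B_n$ to get $s_1\ge2(2B_n-B_1)>2(B_1-B_n)\ge0$. Thus $s_1\sum_k\delta_k\le2(B_1-B_n)/s_1<1$. Moreover, $t\le2B_1$ and $t-s_i\le2(B_i-B_n)$, so
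\[
t+(m-1)(t-s_i)-mB_i\le mB_1-2(m-1)B_n .
\]
The right side is negative, because $\frac32-\frac1m<2-\frac2m$.
\end{proof}

\begin{remark}
When all budgets equal $1$, both constructions give allocations distributed as $\mathrm U[0,\frac2m]$. These are the Blotto strategies of Nathaniel and Hassin (2026).
\end{remark}

\section{Total points payoff: comparing the schedules}

We begin the comparison with one favorite. Its two thresholds differ by exactly the budget of one rival.

\begin{theorem}\label{thm:fav}
Suppose that there is one favorite, and let
\[
B^{\pub}=1+\frac1{n-2},\qquad B^{\hid}=2+\frac1{n-2}.
\]
Both total points games have an equilibrium for every $B\ge1$. In each game, the following holds with the corresponding threshold.
\begin{enumerate}
\item If $B$ is below the threshold, then in every equilibrium the favorite expects
\[
P_1^{\pub}=\frac m2\Big(1+\frac{m(B-1)}{B}\Big),\qquad P_1^{\hid}=\frac m2\Big(1+\frac{m(B-1)}{B+m-1}\Big)
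\]
points, respectively, which is less than $m$.
\item If $B$ equals the threshold, then in some equilibrium the favorite wins all its matches with probability $1$.
\item If $B$ is above the threshold, then it does so in every equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider first the public game. Let
\[
\rho=\max\Big\{0,\ \frac mB-(m-1)\Big\},\qquad \lambda_2=\dots=\lambda_n=\frac{m-1+\rho}2,\qquad\lambda_1=\rho\lambda_2 .
\]
Then $e_j=1$ for $j\ge2$, and $e_1=m/(m-1+\rho)$, so this is a multiplier vector. We have $\lambda_2\ge1$. If $B<B^{\pub}$, then $\rho>0$ and $\lambda_2>1$. Theorem~\ref{thm:pub} gives $P_1^{\pub}=m(1-\rho/2)$, which proves existence and parts 1 and 2.

If $B>B^{\pub}$, the favorite has a positive surplus, so \eqref{eq:line} is strict for every positive allocation against it. By Lemma~\ref{lem:exchange}, the rivals allocate $0$ against it in every equilibrium. Its best response then earns $m$.

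Now consider the hidden game with $B\le B^{\hid}$. Here $t=2(B+m-1)/m$, and $s_i=t$ and $\delta_i=0$ for $i\ge2$. The inequality $B\le B^{\hid}$ is equivalent to $2(B-1)\le t$. Hence $t-s_1=2(B-1)(m-1)/m<t$, and $s_1\delta_1=2(B-1)/t\le1$.

The second condition in \eqref{eq:H} reduces to $m\ge2$ for the favorite, and to $t\le m$ for a rival. The latter holds because $t\le2m/(m-1)$. All these inequalities are strict when $B<B^{\hid}$. Theorem~\ref{thm:hid} gives $P_1^{\hid}=(mB+B-1)/t$, which proves parts 1 and 2.

At $B=B^{\hid}$, the construction gives $Z_1\sim\mathrm U[2,2+\frac2{m-1}]$ and $Z_j\sim\mathrm U[0,2]$ for $j\ge2$. For $B>B^{\hid}$, shift $Z_1$ upward by $B-B^{\hid}$. The favorite still wins every match. A rival faces $H_j(z)\le(m-1)z/2$, with equality exactly on $[0,2]$, so this is an equilibrium. By Lemma~\ref{lem:exchange}, every equilibrium has $Z_j\le2$ almost surely for all rivals. The favorite's best response again earns $m$.
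\end{proof}

\begin{example}
Table~\ref{tab:twenty} shows the favorite's expected points when $n=20$. Below $B^{\pub}$, publishing the schedule multiplies its gain over $m/2$ by $(B+m-1)/B$, which is about $m$.
\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$B$ & $1$ & $1.02$ & $1.056$ & $1.5$ & $2.056$ \\ \hline
Public schedule & $9.50$ & $13.04$ & $19$ & $19$ & $19$ \\ \hline
Hidden schedule & $9.50$ & $9.69$ & $10.03$ & $14.13$ & $19$ \\ \hline
\end{tabular}
\caption{Expected points of the favorite in a $20$-player league.}
\label{tab:twenty}
\end{table}

The effect does not depend on the rivals being identical. The next theorem compares the two games for general close budgets.

\begin{theorem}\label{thm:compare}
Suppose that the budgets are close.
\begin{enumerate}
\item If $B_1>B_n$, then
\[
m-P_1^{\pub}\le\frac{B_1}2\Big(\sum_{i=1}^m\frac{B_i-B_{i+1}}{2i-1}\Big)^{-1},\qquad\text{whereas}\qquad m-P_1^{\hid}\ge\frac m4-1 .
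\]
\item Fix $n$ and $i\le m$. As all budgets tend to $1$ with $B_i>B_{i+1}$,
\[
\frac{P_i^{\pub}-P_{i+1}^{\pub}}{B_i-B_{i+1}}\to\frac n2\cdot\frac{n-1}{2i-1},\qquad
\frac{P_i^{\hid}-P_{i+1}^{\hid}}{B_i-B_{i+1}}\to\frac n2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The hidden bound follows from Theorem~\ref{thm:hid}, since $B_1/t\le B_1/(2B_n)<\frac34$.

In the public game, \eqref{eq:Ppub} gives $m-P_1^{\pub}=\lambda_1e_1=\lambda_1B_1$. There is nothing to prove in part 1 if $\lambda_1=0$. Otherwise, write $v_i=1/\lambda_i$, $\Lambda_i=\sum_{j\le i}\lambda_j$, and $V_i=\sum_{j>i}v_j$. Subtracting consecutive equations in \eqref{eq:e} and in \eqref{eq:Ppub} gives
\begin{align}
2(B_i-B_{i+1})&=(v_i-v_{i+1})\big[(v_i+v_{i+1})\Lambda_i-1\big],\label{eq:dB}\\
2(P_i^{\pub}-P_{i+1}^{\pub})&=(v_i-v_{i+1})\big[\Lambda_i+\lambda_i\lambda_{i+1}V_i\big].\label{eq:dP}
\end{align}
The bracket in \eqref{eq:dB} is at most $2i-1$. Hence $v_1\ge2\sum_i(B_i-B_{i+1})/(2i-1)$, which proves part 1.

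As the budgets tend to $1$, \eqref{eq:bounds} forces $\lambda_j\to m/2$ for every $j\ge2$. The equation $e_n=B_n$ then gives $\lambda_1\to m/2$. The brackets in \eqref{eq:dB} and \eqref{eq:dP} tend to $2i-1$ and $nm/2$, which gives the first limit. In the hidden game,
\[
P_i^{\hid}-P_{i+1}^{\hid}=\Big(\beta_{i+1}+\frac{2(t-B_i)}{s_is_{i+1}}\Big)(B_i-B_{i+1}).
\]
Since $t,s_i,s_{i+1}\to2$ and $\beta_{i+1}\to m/2$, the first factor tends to $n/2$.
\end{proof}

Near equal budgets, then, publishing the schedule stretches the upper half of the table and compresses the lower half. The top gap is multiplied by $n-1$, and the bottom gap by slightly more than $\frac12$.

\begin{example}
Suppose that the budgets are close and $B_1\ge(1+\epsilon)B_{k+1}$ for some $\epsilon>0$. Under a public schedule, Player 1 drops at most $(2k-1)(1+\epsilon)/(2\epsilon)$ points in expectation, however large the league is.
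\end{example}

\begin{example}
Let the budgets be evenly spaced from $1+\epsilon$ down to $1$, for a fixed $\epsilon\in(0,\frac12)$, and let $n\to\infty$. Under a hidden schedule, Player 1's share of its available points tends to $\frac{1+\epsilon}{2+\epsilon}$. Under a public schedule, the share is at least $1-\frac{1+\epsilon}{\epsilon\ln(2m+1)}$, which tends, slowly, to $1$.
\end{example}

\section{Winner-takes-all payoff: one favorite}

We now let the players compete for first place only. A rival will deviate for any positive chance of sharing the prize, so a certain title must be protected against every such chance. The public threshold is the same as before, and the hidden one is slightly lower.

\begin{theorem}\label{thm:wta}
Suppose that there is one favorite. The winner-takes-all game has an equilibrium in which the favorite is the sole winner with probability $1$ if and only if
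\[
B\ge1+\frac1{n-2}\quad\text{(public schedule)},\qquad B\ge2\quad\text{(hidden schedule)}.
\]
In these ranges, there is such an equilibrium in pure strategies in which the favorite wins every match.
\end{theorem}

\begin{proof}
We first construct the equilibria. In both, the favorite allocates $B/m$ to every match and wins them all. After a deviation by one rival, it still has at least $m-1$ points.

In the public game, each rival allocates $0$ against the favorite and $\frac1{m-1}$ against every other rival. A deviator faces at least $\frac1{m-1}$ in every match. It can score in at most $m-1$ matches, and if it scores in that many, all of them are draws. Its total is at most $\max\{m-2,\frac{m-1}2\}<m-1$.

In the hidden game, each rival allocates $\frac1m$ to every match. If a deviator loses to the favorite, the favorite has $m$ points and wins alone. Otherwise, the deviator has at most $\frac{m-2}m$ left for its other matches. It can score in at most $m-2$ of them, and if it scores in that many, all of them are draws. Its total is at most $1+\max\{m-3,\frac{m-2}2\}<m-1$.

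For the converse, let $\tau$ be an equilibrium in which the favorite is surely the sole winner. No deviation gives a rival a positive chance of finishing first, alone or jointly. In the hidden game, any intended assignment of allocations to opponents occurs with probability $1/m!$, independently of the other players. Hence, in both games, we may let a deviator address its allocations to named opponents.

Let $\alpha_{ji}$ be the essential infimum, under $\tau$, of the allocation of Player $j$ against Player $i$. We claim that for all distinct rivals $i$ and $k$,
\begin{equation}\label{eq:alpha}
\sum_{j\ne i,k}\alpha_{ji}\ge1 .
\end{equation}
Suppose not. Then Player $i$ can allocate more than $\alpha_{ji}$ against each $j\ne i,k$. By independence, it beats all of them with positive probability. If $\alpha_{ki}=0$, it can afford to include $k$ as well and win every match with positive probability. So $\alpha_{ki}>0$.

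When Player $i$ beats everybody other than $k$, it finishes first unless $k$ has at least $m-\frac12$ points. Thus the following event $A$ has positive probability under $\tau$: Player $k$ obtains at least $m-\frac32$ points from its $m-1$ matches against players other than $i$. On $A$, Player $k$ loses none of these matches.

Now let Player $k$ deviate by spreading its allocation against $i$, which is positive, over its other matches. On $A$, it then beats everybody other than $i$. This deviation also fails. So, almost surely on $A$, Player $i$ obtains at least $m-\frac32$ points against players other than $k$, and loses to none of them.

Return to $\tau$. On $A$, one of $i$ and $k$ gains at least $\frac12$ from their mutual match and reaches $m-1$ points. The favorite beats neither of them, so it has at most $m-1$ points. It is not the sole winner, and this contradiction proves \eqref{eq:alpha}.

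In the public game, sum \eqref{eq:alpha} over the $m(m-1)$ ordered pairs of rivals and use $\sum_i\alpha_{ji}\le B_j$. This gives $m(m-1)\le(m-1)B+m(m-2)$, that is, $B\ge m/(m-1)$. In the hidden game, $\alpha_{ji}\le B_j/m$, so \eqref{eq:alpha} gives $B+m-2\ge m$.
\end{proof}

\section{Conclusion}

We compared public and hidden schedules in a round-robin resource allocation tournament with unequal budgets. Table~\ref{tab:results} collects the thresholds for one favorite. Under a public schedule, the favorite needs roughly one extra match's worth of resources. Under a hidden schedule, it needs roughly an extra season's worth.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
 & Public & Hidden \\ \hline
Total points: certain perfect season & $1+\frac1{n-2}$ & $2+\frac1{n-2}$ \\ \hline
Winner-takes-all: certain sole title & $1+\frac1{n-2}$ & $2$ \\ \hline
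\end{tabular}
\caption{The smallest budget for which the outcome occurs in some equilibrium, when $n\ge4$ and every rival has budget $1$.}
\label{tab:results}
\end{table}

The favorite makes no use of the published schedule, since its equilibrium marginals treat all rivals alike. Its entire gain comes from what the rivals know. For $1<B<B^{\hid}$, they collect fewer points in total when they are informed.

Some cases are not covered. For widely dispersed budgets, the conditions of Theorems~\ref{thm:pub} and~\ref{thm:hid} can fail, and we have not solved the games there. Theorem~\ref{thm:wta} concerns the existence of one kind of equilibrium. It neither excludes other equilibria above the thresholds nor determines the favorite's chances below them. It would also be interesting to see how the threshold moves between the two columns of Table~\ref{tab:results} when only part of the schedule is announced.

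\appendix

\section{Proof of Theorem~\ref{thm:pub}, part 2}\label{app:pub}

Let $\tau$ be any equilibrium, and let $\mu_{ji}$ be the expected allocation of Player $j$ against Player $i$ under $\tau$.

Suppose that Player $i$ contests its match against each $j$ with probability $q_j$, using $\mathrm U[0,w_j]$. By Lemma~\ref{lem:mix}, this is possible whenever
\begin{equation}\label{eq:feas}
\max_jw_j\le\frac12\sum_jq_jw_j\le B_i .
\end{equation}
A draw from $\mathrm U[0,w]$ exceeds $y$ with probability at least $1-y/w$. Hence this strategy earns at least
\[
\Phi_i(q,w)=\sum_{j\ne i}q_j\Big(1-\frac{\mu_{ji}}{w_j}\Big)
\]
against $\tau_{-i}$, and so $\Phi_i(q,w)\le u_i(\tau)$.

At the parameters $(q_{ij},w_{ij})_j$, the value of $\Phi_i$ is $\Phi_i^*=\sum_{j\ne i}(q_{ij}-\lambda_j\mu_{ji})$. We have $\sum_i\mu_{ji}=B_j$ and $\lambda_jB_j=\lambda_je_j=\frac12\sum_{i\ne j}q_{ij}q_{ji}$. Therefore
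\[
\sum_i\Phi_i^*=\sum_{i<j}(q_{ij}+q_{ji}-q_{ij}q_{ji})=\binom n2=\sum_iu_i(\tau).
\]
It follows that $u_i(\tau)=\Phi_i^*$, and that $(q_{ij},w_{ij})_j$ maximizes $\Phi_i$ subject to \eqref{eq:feas} and $0\le q_j\le1$.

By hypothesis, the first inequality in \eqref{eq:feas} is strict at this point. The budget constraint has a nonzero derivative in some $w_j$, so the Karush--Kuhn--Tucker conditions apply. They give a multiplier $\kappa_i\ge0$, with $\kappa_i=0$ if $e_i<B_i$, such that:
\begin{itemize}
\item If $q_{ij}>0$, then $\mu_{ji}=\kappa_iw_{ij}^2/2$ and $\kappa_iw_{ij}\le1$. The last inequality is an equality if also $q_{ij}<1$.
\item If $q_{ij}=0$, then $\mu_{ji}\ge w_{ij}-\kappa_iw_{ij}^2/2$.
\end{itemize}

Put $d_i=\kappa_i-\lambda_i$. For $j\ge2$, all $q_{ij}$ are positive. Comparing $\sum_i\mu_{ji}=B_j$ with $e_j=B_j$ gives
\begin{equation}\label{eq:row}
\sum_{i\ne j}d_iw_{ij}^2=0\qquad(j\ge2).
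\end{equation}
For $i\ge3$, the conditions for the match against Player 2 give $d_i\le0$, with equality if $\lambda_2<\lambda_i$. We show that $d=0$ in three cases.

Suppose that $e_1<B_1$. Then $\kappa_1=\lambda_1=0$, so $d_1=0$. Equation \eqref{eq:row} with $j=2$ gives $d_i=0$ for $i\ge3$, and with $j=3$ it gives $d_2=0$.

Suppose that $\lambda_2<\lambda_3$. Then $d_i=0$ for $i\ge3$. Equation \eqref{eq:row} with $j=2$ gives $d_1=0$, and with $j=3$ it gives $d_2=0$.

Finally, suppose that $e_1=B_1$ and $\lambda_2=\lambda_3$. The conditions for Player 2's match against Player 3 give $d_2\le0$. If $\lambda_1>0$, then $\mu_{1i}=(\lambda_i+d_i)w_{1i}^2/2$ for all $i\ge2$. If $\lambda_1=0$, then $\mu_{1i}\ge(\lambda_i-d_i)w_{1i}^2/2$ for all $i\ge2$. Either way, $\sum_i\mu_{1i}=e_1$ implies $\sum_{i\ge2}d_iw_{1i}^2\ge0$. Hence $d_i=0$ for $i\ge2$, and \eqref{eq:row} gives $d_1=0$.

We conclude that $\lambda_j\mu_{ji}=q_{ij}q_{ji}/2$ for all $i\ne j$, both sides being zero if $\lambda_j=0$. Thus $u_i(\tau)=\sum_{j\ne i}q_{ij}(1-q_{ji}/2)$, which is \eqref{eq:Ppub}. \hfill$\square$

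\section{Proof of Theorem~\ref{thm:hid}, part 2}\label{app:hid}

Let $\tau$ be any equilibrium, and let $G_j'$ be the distribution function of $t-Z_j$ under $\tau$. Strictness in \eqref{eq:H} gives $f_{i1}>0$ and $\beta_i>0$ for all $i$. So \eqref{eq:Hline} is strict outside $[t-s_i,t]$. By Lemma~\ref{lem:exchange}, each $G_j'$ is therefore concentrated on $[0,s_j]$, and $\sigma_i$ is a best response to $\tau_{-i}$.

Let $K_i=\sum_{j\ne i}G_j'$. If $Y_i$ has density $f$, then Player $i$ drops $\int fK_i$ points against $\tau_{-i}$. For Player $n$ there is an additional term from the atom, which we keep fixed. Define
\[
c_k=\int_{J_k}s\,ds,\qquad I_{ik}=\int_{J_k}K_i(s)\,ds .
\]
We claim that for each $i$ there is a number $\kappa_i$ such that
\begin{equation}\label{eq:I}
I_{ik}=\kappa_ic_k\qquad\text{for all }k\le\min(i,m).
\end{equation}

Otherwise, two of the nonempty intervals satisfy $I_{ik}/c_k<I_{il}/c_l$. Choose $\eta_k>0>\eta_l$ with
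\[
\eta_kc_k+\eta_lc_l>0,\qquad \eta_kI_{ik}+\eta_lI_{il}<0 .
\]
Add $\epsilon\eta_k$ and $\epsilon\eta_l$ to the density of $Y_i$ on $J_k$ and $J_l$. Restore total mass $1$ by moving the left endpoint of $J_1$ by $O(\epsilon)$. This last step changes $\mathbb EY_i$ by $O(\epsilon^2)$. It does not increase the points dropped, because $K_i\ge0$ everywhere and $K_i(s)=0$ for $s<0$.

For small $\epsilon>0$, the new marginal spends less than $B_i$ and drops strictly fewer points than $\sigma_i$. Its density remains positive and monotone, since $0<f_{i1}<f_{i2}<\cdots$. Condition \eqref{eq:mix} still holds, since it was strict. By Lemma~\ref{lem:mix}, Player $i$ has a better response to $\tau_{-i}$ than $\sigma_i$. This contradiction proves \eqref{eq:I}.

Put $d_i=\kappa_i-\beta_i$ and $D_{jk}=\int_{J_k}(G_j'-G_j)$. For $j<k$, both functions equal $1$ on $J_k$, so $D_{jk}=0$. For $i\ge k$, we have $\sum_{j\ne i}G_j(s)=\beta_is$ on $J_k$. Hence \eqref{eq:I} gives
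\[
\sum_{j\ge k,\ j\ne i}D_{jk}=c_kd_i\qquad(i\ge k).
\]
The solution of these equations is
\[
D_{ik}=c_k(\ell_k-d_i),\qquad\text{where}\qquad\ell_k=\frac1{n-k}\sum_{j\ge k}d_j .
\]
Both $G_i$ and $G_i'$ integrate to $B_i$ over $[0,t]$. Therefore
\begin{equation}\label{eq:avg}
\sum_{k\le\min(i,m)}c_k(\ell_k-d_i)=0\qquad\text{for all }i .
\end{equation}

Since $c_1>0$, this gives $d_1=\ell_1$. Suppose that $d_k=\ell_k=\ell_1$ for all $k\le i$, where $i<m$. Then $(n-i-1)\ell_{i+1}=(n-i)\ell_i-d_i$ gives $\ell_{i+1}=\ell_1$, and \eqref{eq:avg} gives $d_{i+1}=\ell_1$. After this induction, \eqref{eq:avg} also gives $d_n=\ell_1$. But then $\ell_1=n\ell_1/m$, so $d=0$.

For $i<n$, we obtain
\[
u_i(\tau)=u_i(\sigma_i,\tau_{-i})=m-\beta_i\sum_{k\le i}f_{ik}c_k=m-\beta_i(t-B_i)=P_i^{\hid}.
\]
The same follows for Player $n$, because the total number of points is fixed. \hfill$\square$

\section*{References}

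\begin{description}
\item Baye, M. R., Kovenock, D., and de Vries, C. G. (1996). The all-pay auction with complete information. \emph{Economic Theory} 8.
\item Boix-Adser\`a, E., Edelman, B. L., and Jayanti, S. (2021). The multiplayer Colonel Blotto game. \emph{Games and Economic Behavior} 129.
\item Bulow, J., and Levin, J. (2006). Matching and price competition. \emph{American Economic Review} 96.
\item Cai, Y., Candogan, O., Daskalakis, C., and Papadimitriou, C. (2016). Zero-sum polymatrix games: A generalization of minmax. \emph{Mathematics of Operations Research} 41.
\item Cortes-Corrales, S., and Gorny, P. M. (2024). How strength asymmetries shape multi-sided conflicts. \emph{Economic Theory}, doi:10.1007/s00199-024-01569-6.
\item Dagaev, D., and Zubanov, A. (2022). Round-robin tournaments with limited resources. \emph{Social Choice and Welfare} 59.
\item Franke, J., and \"Ozt\"urk, T. (2015). Conflict networks. \emph{Journal of Public Economics} 126.
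\item Hillman, A. L., and Riley, J. G. (1989). Politically contestable rents and transfers. \emph{Economics and Politics} 1.
\item Kovenock, D., and Roberson, B. (2021). Generalizations of the General Lotto and Colonel Blotto games. \emph{Economic Theory} 71.
\item Nathaniel, A., and Hassin, R. (2026). A resource allocation tournament. arXiv:2610.31418.
\item Perchet, V., Rigollet, P., and Le Gouic, T. (2022). An algorithmic solution to the Blotto game using multi-marginal couplings. arXiv:2202.07318.
\item Roberson, B. (2006). The Colonel Blotto game. \emph{Economic Theory} 29.
\item Sun, X., Xu, J., and Zhou, J. (2023). Effort discrimination and curvature of contest technology in conflict networks. arXiv:2302.09861.
\item Wang, B., and Wang, R. (2016). Joint mixability. \emph{Mathematics of Operations Research} 41. The result used here is restated in arXiv:1411.6190, Section 2.2(e).
\item Xu, J., Zenou, Y., and Zhou, J. (2022). Equilibrium characterization and shock propagation in conflict networks. \emph{Journal of Economic Theory} 206.
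\end{description}

\end{document}
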